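# A short proof of the low-rank plus small-norm decomposition for the DNCB preconditioner for space fractional coupled nonlinear Schrödinger equations with repulsive nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yang and Chen proposed the DNTB splitting preconditioner and its circulant version, the DNCB preconditioner, for the discrete repulsive space fractional coupled nonlinear Schrödinger equations. Their main theorem states that the two preconditioned matrices differ by a matrix of prescribed rank plus a matrix whose norm is controlled by a tolerance. It assumes a fractional order $1<\alpha<2$, Strang's circulant of even order $M\ge 8$, and a tolerance in an explicit range. We give a short, self-contained proof under the same assumptions. It needs no Stirling expansion, no entrywise block partition of the circulant error, and no convergence theory of the splitting iteration. It gives the same exact rank, and both norm bounds are smaller by a factor $M^{1/2}$. The eigenvalue bounds for the discrete fractional Laplacian and the unconditional convergence of the DNTB iteration are also proved.

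**Key words.** circulant matrix, fractional centered difference, low-rank correction, nonlinear Schrödinger equations, preconditioning, Toeplitz matrix

**MSC codes.** 65F08, 65F10, 65M06, 15B05

## 1 Introduction

Fractional Schrödinger equations describe quantum systems whose path integrals run over Lévy-type paths [1]. We are concerned with the space fractional coupled nonlinear Schrödinger (CNLS) equations

$$
\begin{cases}
\imath u_t-\gamma(-\Delta)^{\alpha/2}u+\rho(|u|^2+\beta|v|^2)u=0,\\
\imath v_t-\gamma(-\Delta)^{\alpha/2}v+\rho(|v|^2+\beta|u|^2)v=0,
\end{cases}
\tag{1.1}
$$

where $1<\alpha\le2$, $\gamma>0$, $\beta\ge0$, and the nonlinearity is repulsive, i.e., $\rho<0$. On a bounded interval, the linearly implicit conservative difference (LICD) scheme [2] produces linear systems with coefficient matrix $\imath I+D-T$, where $D$ is diagonal and $T$ is Toeplitz.

Two lines of work bear on these systems. For Toeplitz matrices, Chan and Strang [3] analyzed circulant preconditioning by writing the error as a low-rank matrix plus a small-norm matrix. Chan and Yeung [4] obtained such decompositions by approximating the generating function with a trigonometric polynomial. For non-Hermitian positive definite matrices, Bai, Golub and Ng [5, 6] developed unconditionally convergent alternating splitting iterations. Bai, Lu and Pan [7] combined splitting with circulant approximation for Toeplitz-plus-diagonal matrices.

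For (1.1), Zhang, Yang and Chen [8] constructed the diagonal and normal with Toeplitz-block (DNTB) iteration and the diagonal and normal with circulant-block (DNCB) preconditioner. Their analysis culminates in [8, Theorem 4.3], a low-rank plus small-norm decomposition for the DNCB preconditioned matrix, which we take as their main theorem. Its proof combines five ingredients:

- Stirling estimates, with remainder, for the difference coefficients;
- eigenvalue bounds for $T$ and its circulant approximation $C$;
- an entrywise three-by-three block partition of $T-C$;
- an intermediate theorem on the quotient of the two preconditioners;
- the proof of the convergence theorem for the DNTB iteration.

The subsequent papers [9, 10] on attractive nonlinearities reuse the Stirling estimates, and [9] also reuses the block partition. We know of no shorter published proof.

We prove this theorem for $1<\alpha<2$, even $M\ge4$ and the same range of tolerances, with both bounds divided by $M^{1/2}$. The proof rests on three observations.

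1. The coefficients $c_j$ telescope, and one comparison of chords of $\log\Gamma$ bounds their sums from both sides.
2. The error $T-C$ is a sum in which each $c_j$ occurs once, multiplied by a matrix of norm one. Cutting this sum gives the rank and both norm bounds.
3. The nonlinear term enters only through the weights of a convex combination, so no convergence theory is needed.

Some of these ingredients are known. The reflected form of $c_j$ is recorded in [11], the closed form of its tail sums appears in [12], and the chord comparison is of the kind used by Wendel [13]. Cutting a sum of diagonals follows the idea of [4], and a Hankel correction is cut along antidiagonals in [10]. As in [8], we use Gerschgorin's theorem and a resolvent identity. Our contribution is the shorter route to the theorem and the improved bounds.

Section 2 sets up the linear system, and Section 3 treats the DNTB iteration. Section 4 proves the main theorem without using Section 3. Section 5 concludes.

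## 2 Discretization of the space fractional CNLS equations

Take $M$ interior grid points in $[\mathrm a,\mathrm b]$, mesh size $h=(\mathrm b-\mathrm a)/(M+1)$ and time step $\tau$. Put $\mu=\gamma\tau/h^\alpha$ and $\nu=\alpha/2$. The discrete fractional Laplacian is

$$
T=\mu\,[c_{p-q}]_{p,q=1}^M,\qquad c_j=c_{-j}=\frac{(-1)^j\,\Gamma(\alpha+1)}{\Gamma(\nu-j+1)\Gamma(\nu+j+1)}.
$$

Each LICD step solves two systems of the form $(\imath I+D-T)\mathbf x=\mathbf b$. In the system for $u$, the diagonal entries of $D$ are $\rho\tau(|u_p^n|^2+\beta|v_p^n|^2)$, and the system for $v$ is analogous. We use only that $D$ is diagonal and nonpositive.

For a real symmetric matrix $S$, write

$$
\mathcal J(S)=\begin{bmatrix}S&-I\\ I&S\end{bmatrix},\qquad\text{so that}\qquad \mathcal J(S)^\top\mathcal J(S)=I_2\otimes(S^2+I).
\tag{2.1}
$$

Thus $\mathcal J(S)$ is invertible, and its singular values are $\sqrt{1+\lambda^2}$ with $\lambda\in\lambda(S)$, the spectrum of $S$. In the unknowns $(\operatorname{Im}\mathbf x,\operatorname{Re}\mathbf x)$, the system matrix and its DNTB splitting are

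$$
\mathcal R=\mathcal J(T-D)=\mathcal B+\mathcal H,\qquad \mathcal B=-I_2\otimes D,\qquad \mathcal H=\mathcal J(T).
$$

Throughout, $\omega>0$ is arbitrary, and $\|\cdot\|$ is the Euclidean or spectral norm.

## 3 The DNTB iteration method

The DNTB method alternates solves with $\omega I+\mathcal B$ and $\omega I+\mathcal H$. Its iteration matrix is

$$
\mathcal L_\omega=(\omega I+\mathcal H)^{-1}(\omega I-\mathcal B)(\omega I+\mathcal B)^{-1}(\omega I-\mathcal H).
$$

For completeness we prove [8, Theorem 3.1], by a condensed form of the classical argument of [5, 6]. The matrix $T$ is positive definite: for $\alpha<2$ see the proof of Lemma 4.2, and for $\alpha=2$ it equals $\mu\operatorname{tridiag}(-1,2,-1)$.

**Theorem 3.1.** *Let $T$ be symmetric positive definite, $D$ diagonal and nonpositive, and $\omega>0$. Then the spectral radius of $\mathcal L_\omega$ is at most*

$$
\sigma(\omega)=\max_{d\in\lambda(D)}\left|\frac{\omega+d}{\omega-d}\right|\;\max_{t\in\lambda(T)}\sqrt{\frac{(\omega-t)^2+1}{(\omega+t)^2+1}}<1 .
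$$

*Proof.* Call the two maxima $\sigma_1$ and $\sigma_2$. Clearly $\sigma_1\le1$ and $\sigma_2<1$. By (2.1),

$$
\|(\omega I\pm\mathcal H)x\|^2=x^*\bigl(I_2\otimes[(\omega I\pm T)^2+I]\bigr)x .
$$

Expanding in eigenvectors of $T$ gives $\|(\omega I-\mathcal H)x\|\le\sigma_2\|(\omega I+\mathcal H)x\|$. If $\mathcal L_\omega x=\zeta x$ with $x\ne0$, then $\zeta(\omega I+\mathcal H)x$ is $(\omega I-\mathcal H)x$ multiplied by a diagonal matrix of norm $\sigma_1$. Hence $|\zeta|\le\sigma_1\sigma_2$. $\square$

## 4 Preconditioning

Let $1<\alpha<2$ and $M=2m\ge4$. Denote by $Z_j$ the $M\times M$ matrix with ones where $|p-q|=j$ and zeros elsewhere. Then $T$ and its Strang circulant [8, (4.1)] are

$$
T=\mu c_0I+\mu\sum_{j=1}^{M-1}c_jZ_j,\qquad C=\mu c_0I+\mu\sum_{j=1}^{m-1}c_j(Z_j+Z_{M-j}).
\tag{4.1}
$$

With $\mathcal C=\mathcal J(C)$, the DNTB and DNCB preconditioners are

$$
\mathcal F_\omega=\frac1{2\omega}(\omega I+\mathcal B)(\omega I+\mathcal H),\qquad
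\widetilde{\mathcal F}_\omega=\frac1{2\omega}(\omega I+\mathcal B)(\omega I+\mathcal C).
$$

Put $\kappa=\Gamma(\alpha)\sin(\pi\nu)/\pi$. The constants $\theta$ and $\theta_0$ of [8], and an abbreviation $\ell$, are

$$
\theta=\Bigl(1-\frac{1+\alpha}{5+\nu}\Bigr)^{5+\nu}e^{1+\alpha}\kappa,\qquad
\theta_0=\sqrt2\,e^{13/12}\kappa,\qquad
\ell=\frac{\gamma\tau\theta}{(\mathrm b-\mathrm a)^\alpha}=\frac{\mu\theta}{(M+1)^\alpha}.
$$

Since $1-t\le e^{-t}$, we have $0<\theta\le\kappa\le\theta_0$. Nothing else about $\theta$ and $\theta_0$ is used.

**Lemma 4.1.** *Let $1<\alpha<2$ and $s_j=\kappa\,\Gamma(j-\nu)/\Gamma(j+\nu)$. Then*

$$
c_0=2s_1,\qquad |c_j|=s_j-s_{j+1}>0\quad(j\ge1),\qquad \frac{\kappa}{j^{\alpha}}\le s_j\le\frac{\kappa}{(j-1)^{\alpha}}\quad(j\ge2).
$$

*Proof.* The reflection formula $\Gamma(\nu-j+1)\Gamma(j-\nu)=(-1)^{j+1}\pi/\sin(\pi\nu)$ and the recurrence $s_{j+1}=s_j(j-\nu)/(j+\nu)$ give

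$$
c_j=-\frac{\alpha s_j}{j+\nu}=s_{j+1}-s_j\qquad(j\ge0).
$$

The first two claims follow, because $s_1=-s_0$ and $s_j>0$ for $j\ge1$.

Since $\log\Gamma$ is convex, the slope of a chord increases with either endpoint. The slopes over $[j-1,j]$, $[j-\nu,j+\nu]$ and $[j,j+1]$ therefore satisfy

$$
\log(j-1)\le\alpha^{-1}\log(\kappa/s_j)\le\log j ,
$$

which is the last claim. $\square$

**Lemma 4.2.** *For $1<\alpha<2$ and even $M\ge4$,*

$$
\lambda(T)\subset(2\ell,\;2\mu c_0-2\ell),\qquad \lambda(C)\subset(2^{\alpha+1}\ell,\;2\mu c_0-2^{\alpha+1}\ell).
$$

*Proof.* The Gerschgorin discs of both matrices have center $\mu c_0=2\mu s_1$. By telescoping, their radii are at most $2\mu(s_1-s_M)$ for $T$ and $2\mu(s_1-s_m)$ for $C$. Finally, $\mu s_M\ge\mu\kappa M^{-\alpha}>\ell$ and $\mu s_m\ge\mu\kappa m^{-\alpha}>2^\alpha\ell$. $\square$

To state the main theorem, put

$$
\phi(t)=\sqrt{1+(\omega+t)^2},\qquad \eta=\frac{2\,\phi(2\mu c_0-2\ell)}{\phi(2^{\alpha+1}\ell)\,\phi(2\ell)} .
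$$

The constant $\xi$ of [8] equals $M^{1/2}\eta$. Theorem 4.3 of [8] is the following statement for $M\ge8$, with the larger constant $\xi$ in place of $\eta$.

**Theorem 4.1.** *Let $1<\alpha<2$ and $\omega>0$, let $M\ge4$ be even, and let $D$ be diagonal and nonpositive. Suppose that*

$$
\frac{2^\alpha\mu\theta_0}{(M-2)^\alpha}\le\epsilon\le\mu\theta_0,\qquad\text{and put}\qquad k_0=\bigl\lceil(\mu\theta_0/\epsilon)^{1/\alpha}\bigr\rceil+1 .
$$

*Then there are $\mathcal M_\omega,\mathcal N_\omega\in\mathbb R^{2M\times2M}$ such that*

$$
\widetilde{\mathcal F}_\omega^{-1}\mathcal R=\mathcal F_\omega^{-1}\mathcal R+\mathcal M_\omega+\mathcal N_\omega,
$$

$$
\operatorname{rank}\mathcal M_\omega=4k_0,\qquad
\|\mathcal M_\omega\|\le\mu\eta\Bigl[\frac{c_0}2-\frac{\theta}{(M-1/2)^\alpha}\Bigr],\qquad
\|\mathcal N_\omega\|\le\eta\epsilon .
$$

*Proof.* First we cut $T-C$. By (4.1),

$$
T-C=\mu\sum_{j=1}^{M-1}c_jW_j,\qquad W_j=\begin{cases}-Z_{M-j},&j<m,\\ Z_j,&j\ge m.\end{cases}
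$$

Each $W_j$ has at most one nonzero entry, equal to $\pm1$, in every row and column, so $\|W_j\|=1$. The range of $\epsilon$ gives $2\le k_0\le m$. Write $T-C=E+E'$, where $E$ collects the terms with $j\le k_0$. The triangle inequality and Lemma 4.1 give

$$
\|E\|\le\mu(s_1-s_{k_0+1})\le\mu\Bigl[\frac{c_0}2-\frac{\theta}{(M-1/2)^\alpha}\Bigr],\qquad
\|E'\|\le\mu s_{k_0+1}\le\frac{\mu\theta_0}{k_0^\alpha}\le\epsilon ,
\tag{4.2}
$$

where we used $k_0+1\le M-1/2$. Since $W_j=\pm Z_{M-j}$ for $j\le m$, the matrix $E$ vanishes outside its upper right and lower left $k_0\times k_0$ corners. These corners share no row or column, and each is triangular with diagonal entries $\pm\mu c_{k_0}\neq0$. Hence $\operatorname{rank}E=2k_0$.

Next we transfer the cut to the preconditioned matrices. Put $\mathcal K=2\omega(\omega I+\mathcal B)^{-1}\mathcal R$. Then

$$
\widetilde{\mathcal F}_\omega^{-1}\mathcal R-\mathcal F_\omega^{-1}\mathcal R
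=\bigl[(\omega I+\mathcal C)^{-1}-(\omega I+\mathcal H)^{-1}\bigr]\mathcal K=\Phi(T-C),
$$

where $\Phi$ is the linear map

$$
\Phi(X)=(\omega I+\mathcal C)^{-1}(I_2\otimes X)(\omega I+\mathcal H)^{-1}\mathcal K .
$$

Take $\mathcal M_\omega=\Phi(E)$ and $\mathcal N_\omega=\Phi(E')$. The factors surrounding $I_2\otimes X$ are invertible by (2.1), so $\operatorname{rank}\mathcal M_\omega=4k_0$.

In view of (4.2), it remains to show $\|\Phi(X)\|\le\eta\|X\|$. By (2.1) and Lemma 4.2, the two inverses in $\Phi$ have norms at most $1/\phi(2^{\alpha+1}\ell)$ and $1/\phi(2\ell)$. If $b_p\ge0$ is the $p$th diagonal entry of $\mathcal B$, then for real $x$,

$$
\tfrac12(\mathcal Kx)_p=\frac{b_p}{\omega+b_p}\,(\omega x_p)+\frac{\omega}{\omega+b_p}\,(\mathcal Hx)_p .
$$

This is a convex combination, so its square is at most $(\omega x_p)^2+(\mathcal Hx)_p^2$. Summing over $p$ gives

$$
\tfrac14\|\mathcal K\|^2\le\omega^2+\|\mathcal H\|^2=\omega^2+1+\|T\|^2\le\phi(2\mu c_0-2\ell)^2 .
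$$

Multiplying the three bounds yields $\eta$. $\square$

**Remark 4.1.** Two other results of [8] follow at once. Since $\mathcal F_\omega^{-1}\mathcal R=I-\mathcal L_\omega$, Theorem 3.1 places the eigenvalues of $\mathcal F_\omega^{-1}\mathcal R$ in the closed disc of radius $\sigma(\omega)$ about $1$, which is [8, Theorem 4.1]. The identity

$$
\widetilde{\mathcal F}_\omega^{-1}\mathcal F_\omega=I+(\omega I+\mathcal C)^{-1}\bigl(I_2\otimes(E+E')\bigr),
$$

together with (4.2) and $\operatorname{rank}E=2k_0$, gives [8, Theorem 4.2] without its factors $M^{1/2}$. The choice of an optimal $\omega$ in [8, Theorem 3.2] is a separate question and is not treated here.

**Remark 4.2.** Like the original theorem, Theorem 4.1 is a decomposition of matrices. It does not by itself locate the eigenvalues of $\widetilde{\mathcal F}_\omega^{-1}\mathcal R$, which need not be normal. When $M$ grows and all other parameters are fixed, $\eta$ is of order $M^\alpha$, whereas $\xi$ is of order $M^{\alpha+1/2}$.

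## 5 Concluding remarks

For $1<\alpha<2$ and Strang's circulant of even order, the decomposition of the DNCB preconditioned matrix follows from cutting one telescoping sum and applying one linear map. The only outside facts used are the recurrence, reflection formula and logarithmic convexity of $\Gamma$, Gerschgorin's theorem, and elementary properties of the spectral norm. The cut of $T-C$ does not involve $D$, so it may also shorten the analysis of the attractive case in [9].
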